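# Optimism Breaks the Fixed-Proportion Barrier of Top Two Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Top Two algorithm with fixed proportion $\beta$ pulls its leader in a fraction $\beta$ of the rounds. Such algorithms are commonly thought unable to beat the characteristic time $T^\star_\beta$, and $T^\star_{1/2}$ can be almost twice the optimal time $T^\star$. We show that the UCB-based algorithm of Jourdan and Degenne, with $\beta=1/2$, does beat it when its exploration bonus is comparable to its stopping threshold. Let $\lambda$ be the limiting ratio of the two. For $0<\lambda\le1$, the algorithm is strictly faster than $T^\star_{1/2}$ on every Gaussian instance with at least three arms. This fails for every $\lambda>1$. With many competitive arms, its worst-case ratio to $T^\star$ tends to $1+|1-\lambda|$. A small change to the bonus gives a fixed-proportion algorithm within a factor $5/4$ of $T^\star$ on all instances.

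## 1 Introduction

In best arm identification, a learner samples from $K$ unknown distributions until it can name the one with the largest mean, with error probability at most $\delta$. Top Two algorithms select a leader and a challenger in each round and pull one of them. Jourdan and Degenne [7] chose the leader with the UCB algorithm, and obtained the first non-asymptotic guarantee for a method of this kind, called TTUCB.

Their analysis counts every round with a suboptimal leader as a loss. We ask whether these rounds are really lost, or whether optimism can make a Top Two algorithm faster than it would be if its leader were always right.

### 1.1 Setting and related work

The arms are Gaussian with unit variance and means $\mu_1>\mu_2\ge\dots\ge\mu_K$. Suboptimal arms may be tied. For $i\ge2$, let $\Delta_i=\mu_1-\mu_i$ and $a_i=2/\Delta_i^2$, and let $\|a\|_p$ be the $\ell_p$ norm of $(a_2,\dots,a_K)$. The effective number of competitors is $K_{\rm eff}=\|a\|_1/a_2\in[1,K-1]$.

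For a vector $x$ of sample sizes, set
$$h(u,v)=\frac{uv}{u+v},\qquad Z_i(x)=\frac{h(x_1,x_i)}{a_i},\qquad z(x)=\min_{i\ge2}Z_i(x),$$
with $h(0,0)=0$. An algorithm is $\delta$-correct if its error probability is at most $\delta$ on every instance.

**Lemma 1.1** ([5]). *The stopping time of any $\delta$-correct algorithm satisfies $\mathbb E_\mu[\tau_\delta]\ge T^\star(\mu)\log(1/(2.4\delta))$, where $T^\star(\mu)=\min\{\sum_i x_i: z(x)\ge1\}$.*

Adding the constraint $x_1=\beta\sum_i x_i$ defines $T^\star_\beta(\mu)$. Appendix B checks that
$$\|a\|_1+2\|a\|_2\le T^\star\le\|a\|_1+3\|a\|_2,\qquad T^\star_{1/2}\ge2\|a\|_1.\tag{1}$$
Russo's bound $T^\star_{1/2}\le2T^\star$ [15] is therefore tight as $K_{\rm eff}\to\infty$. Moreover, every $\beta$ has $\sup_{K,\mu}T^\star_\beta/T^\star\ge4/3$.

**Related work.** Top Two sampling is due to Russo [15]. The guarantee $\limsup_{\delta\to0}\mathbb E[\tau_\delta]/\log(1/\delta)\le T^\star_\beta$, called $\beta$-optimality, is proved for various leaders and challengers in [13, 16, 8, 7]. Nguyen and Dam [12] recently obtained non-asymptotic bounds with this leading constant for Bernoulli arms. The Top Two methods known to attain $T^\star$ give up the fixed proportion [18, 1].

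Bonuses that depend on $\delta$ appear in LUCB [10] and in work combining regret minimization with identification [4, 17]. The algorithm of [17] uses two exploration levels, as does our variant in Section 2.2.

Our proofs use fluid limits in the manner of queueing theory [3]. Bandyopadhyay, Juneja and Agrawal [1] introduced fluid models for Top Two algorithms led by the best arm. The allocation of plain UCB, which equalizes the indices, is described in [9, 6]. We need the interaction of these two dynamics.

**The fixed-proportion barrier.** The time $T^\star_\beta$ is a lower bound for algorithms that give a fraction $\beta$ of their samples to the best arm. It is usually taken, for instance in [7], as a limit for all Top Two algorithms with fixed $\beta$. This step requires the best arm to lead in almost every round. For TTUCB, that holds when the bonus is negligible compared with the stopping threshold. In the experiments of [7], however, the ratio of the two is about $3.4$ at round $1000$.

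### 1.2 Contributions

We analyze TTUCB with $\beta=1/2$ when this ratio has a positive limit $\lambda$.

- The algorithm beats $T^\star_{1/2}$ on all instances with $K\ge3$ exactly when $\lambda\le1$ (Theorem 2.1).
- At $\lambda=1$ it is optimal up to a factor $1+7K_{\rm eff}^{-1/3}$ (Theorem 2.2 and Corollary 2.3).
- For equal gaps we compute its sample complexity exactly, for every $\lambda$ (Theorem 2.4).
- A variant has worst-case ratio at most $5/4$, below that of $T^\star_\beta$ for every $\beta$ (Theorem 2.5).

To our knowledge, these are the first guarantees below $T^\star_\beta$ for a Top Two algorithm with fixed proportion $\beta$. They are asymptotic in $\delta$.

## 2 TTUCB at a positive optimism level

**Stopping and recommendation rules.** Let $N_{n,i}$ and $\mu_{n,i}$ be the number of pulls and the empirical mean of arm $i$ before round $n$, and let $\hat\imath_n=\arg\max_i\mu_{n,i}$. The algorithm stops and recommends $\hat\imath_n$ once
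$$\min_{i\ne\hat\imath_n}(\mu_{n,\hat\imath_n}-\mu_{n,i})\sqrt{h(N_{n,\hat\imath_n},N_{n,i})}\ge\sqrt{2c(n-1,\delta)}.$$
We use the threshold of [7, Lemma 2.1],
$$c(n,\delta)=2\mathcal C_G\big(\tfrac12\log\tfrac{K-1}{\delta}\big)+4\log\big(4+\log\tfrac n2\big),$$
which ensures $\delta$-correctness for every sampling rule. The only property of $\mathcal C_G$ that we need is $\mathcal C_G(u)\sim u$ as $u\to\infty$.

**Sampling rule.** Let $L=\log(1/\delta)$ and $\gamma\ge0$. Let $g$ be positive and nondecreasing, with $g(n)\sim2\theta\log n$ for some $\theta>1$. Both bonuses of [7] qualify, and the one used in their experiments has $\theta=1.44$. After one pull of each arm, the leader is
$$B_n=\arg\max_i\Big\{\mu_{n,i}+\sqrt{(g(n)+2\gamma L)/N_{n,i}}\Big\}.\tag{2}$$
The transportation cost (TC) challenger minimizes $(\mu_{n,B_n}-\mu_{n,i})_+\sqrt{h(N_{n,B_n},N_{n,i})}$ over $i\ne B_n$. If $B_n\ne\hat\imath_n$, every arm with a larger empirical mean is a minimizer. As in [7], one of them is drawn at random, and we take this draw to be uniform.

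The choice between leader and challenger is made by tracking $\beta=1/2$ separately for each leader. By [7, Lemma 2.2], tracking has the following property. Among the rounds led by a given arm in any time interval, the numbers of leader pulls and challenger pulls differ by at most $3$.

The original TTUCB is the case $\gamma=0$.

**Optimism level.** Fix $\mu$ and $\kappa\ge0$. We run the algorithm on the instance $\varepsilon\mu$ with $\varepsilon=\delta^{\kappa/2}$, and let $\delta\to0$. The natural time scale is $\Lambda=L/\varepsilon^2$, because $T^\star_\beta(\varepsilon\mu)L=T^\star_\beta(\mu)\Lambda$. On this scale, the ratio of $g(n)+2\gamma L$ to $2c(n,\delta)$ tends to
$$\lambda=\gamma+\theta\kappa .$$
Two cases are of particular interest.

- With $\gamma=0$, we get the **unmodified TTUCB**, run at an error level that is polynomially small in the hardness of the instance.
- With $\kappa=0$, we get the **usual asymptotic regime** on a fixed instance, with a bonus that depends on $\delta$.

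We write $T_\lambda(\mu)$ for an arbitrary limit point of $\mathbb E_{\varepsilon\mu}[\tau_\delta]/\Lambda$. Each statement below holds for all limit points, and for all $(\gamma,\kappa,g)$ giving the stated $\lambda>0$.

### 2.1 Sample complexity bounds

Optimism helps on every instance up to $\lambda=1$, and no further.

**Theorem 2.1.** *Let $K\ge3$. If $0<\lambda\le1$, then $T_\lambda(\mu)<T^\star_{1/2}(\mu)$ for every $\mu$. If $\lambda>1$, then $T_\lambda(\mu)>T^\star_{1/2}(\mu)$ for some instance with $K$ arms.*

The gain comes from rounds in which the leader and the challenger are both suboptimal. These rounds collect samples that the stopping rule needs anyway, without a matching pull of the best arm. The next result measures the gain.

**Theorem 2.2.** *If $0<\lambda\le1$, then*
$$0\le T_\lambda(\mu)-(2-\lambda)\|a\|_1\le3\lambda\|a\|_{3/2}+4\|a\|_2 .$$
*At $\lambda=1$, we have $\|a\|_{3/2}\le T_1(\mu)-\|a\|_1\le7\|a\|_{3/2}$.*

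**Corollary 2.3.** *For every $\lambda>0$ and every $\mu$,*
$$\frac{T_\lambda(\mu)}{T^\star(\mu)}\le1+|1-\lambda|+7\max\{1,\lambda\}K_{\rm eff}^{-1/3}.$$
*The ratio tends to $1+|1-\lambda|$ along some sequence of instances with $K_{\rm eff}\to\infty$.*

At $\lambda=1$ and with many competitors, TTUCB thus uses about half as many samples as a $1/2$-optimal algorithm.

**Equal gaps.** Jourdan and Degenne conjecture that $T^\star_{1/2}/T^\star$ is largest when all gaps are equal [7, Appendix C]. On these instances the limit is explicit.

**Theorem 2.4.** *Let $d=K-1\ge2$ and suppose that all gaps are equal. Set $f(q)=(1+q^2)/(1-q)^2$ for $q\in(0,1)$, and $D=\lambda(d^{1/3}-1)^3$. Then*
$$\frac{T_\lambda(\mu)}{a_2}=\begin{cases}K+\sqrt{(K-D)^2+4D}&\text{if }\lambda<f(d^{-1/3}),\\[2pt](1+q^2)(d+q^{-2})&\text{if }\lambda=f(q)\text{ with }q\ge d^{-1/3}.\end{cases}$$
*In particular, $T_\lambda(\mu)=T^\star(\mu)$ for $\lambda=f(d^{-1/4})$.*

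For example, take $K=35$ and measure time in units of $a_2$. Then $T^\star_{1/2}=70$ and $T_1\approx59.7$. The optimum $T^\star\approx46.7$ is reached at $\lambda\approx3.41$.

### 2.2 One-sided optimism

We can do better by withholding the extra bonus from the empirical best arm. *One-sided TTUCB* replaces (2) by
$$B_n=\arg\max_i\Big\{\mu_{n,i}+\sqrt{\big(g(n)+2L\,\mathbf 1(i\ne\hat\imath_n)\big)/N_{n,i}}\Big\}.$$
The challenger, the proportion $1/2$ and the stopping rule are unchanged.

**Theorem 2.5.** *For every fixed $\mu$, one-sided TTUCB satisfies*
$$\limsup_{\delta\to0}\frac{\mathbb E_\mu[\tau_\delta]}{\log(1/\delta)}\le\|a\|_1+a_2+2\sqrt2\,\|a\|_2\le\min\Big\{\frac54,\,1+2K_{\rm eff}^{-1/2}\Big\}\,T^\star(\mu).$$
*If all gaps are equal, the limit is $T^\star(\mu)$, for every $K$.*

**Comparison with existing bounds.** The table gives the order of the cost in excess of $\|a\|_1$, which every algorithm must pay.

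| Algorithm | Proportion | Excess cost | Ratio to $T^\star$ as $K_{\rm eff}\to\infty$ |
|---|---|---|---|
| $1/2$-optimal Top Two [13, 16, 8, 7] | $1/2$ | $\lVert a\rVert_1$ | $2$ |
| **TTUCB at $\lambda=1$** | $1/2$ | $\lVert a\rVert_{3/2}$ | $1$ |
| **One-sided TTUCB** | $1/2$ | $\lVert a\rVert_2$ | $1$ |
| Optimal Top Two [18, 1] | adaptive | $\lVert a\rVert_2$ | $1$ |

## 3 Fluid analysis

### 3.1 Fluid paths

We measure time and counts in units of $\Lambda$. The limiting index of arm $i$ is $J_i=\mu_i+\sqrt{2\lambda/x_i}$. For one-sided TTUCB we take $\kappa=0$ and $\lambda=1$, and replace $J_1$ by $\mu_1$.

Three rates describe the dynamics. Arm $i$ is pulled as leader at rate $\ell_i$, and as the challenger of arm $1$ at rate $m_i$. The rate $p_i$ counts all its pulls in rounds with a suboptimal leader.

**Definition 3.1.** A *fluid path* is a Lipschitz map $x:[0,\infty)\to\mathbb R^K$ with $x(0)=0$ and $x_i(t)>0$ for all $i$ and $t>0$. It comes with measurable nonnegative rates that satisfy, for almost every $t$:

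- **(F1)** $\sum_i\ell_i=1/2$, $\ \sum_{i\ge2}m_i=\ell_1$, $\ \dot x_1=\ell_1+p_1$, and $\dot x_i=m_i+p_i$ for $i\ge2$.
- **(F2)** $\ell_i>0$ only if $J_i=\max_kJ_k$, and $m_i>0$ only if $Z_i=z$.
- **(F3)** After a relabelling of arms with equal means, which may depend on $t$,
$$p_i=\ell_i\mathbf 1(i\ge2)+\sum_{j>i}\frac{\ell_j}{j-1}.$$

We write $z(t)$ for $z(x(t))$, and set $T(x)=\inf\{t:z(t)\ge1\}$. By (F1) and (F3), $\sum_ix_i(t)=t$ and $1/(2K)\le\dot x_1\le1/2$. Hence $z$ is strictly increasing, and the surplus
$$G(t)=\sum_{i\ge2}x_i(t)-x_1(t)=t-2x_1(t)$$
is nondecreasing.

**Proposition 3.2.** *For either algorithm, every limit point of $\mathbb E_{\varepsilon\mu}[\tau_\delta]/\Lambda$ equals $\mathbb E[T(x)]$ for some random fluid path $x$.*

It therefore suffices to bound $T(x)$ on every fluid path. We do not need uniqueness of the path.

### 3.2 Proof of Theorem 2.1

Define
$$U_i(s)=\big(s^{-1/2}+(\lambda a_i)^{-1/2}\big)^{-2}<\lambda a_i .$$
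This is the count at which arm $i$ has the same index as arm $1$ with count $s$.

Let $\bar b>a_2$ solve $\sum_{i\ge2}r_i=1$, where $r_i=a_i/(\bar b-a_i)$, and put $\bar x_i=r_i\bar b$. Then
$$T^\star_{1/2}=2\bar b,\qquad \frac1{\bar x_i}+\frac1{\bar b}=\frac1{a_i},\qquad\sum_{i\ge2}\bar x_i=\bar b .$$

The next three lemmas hold on every fluid path of TTUCB, for every $\lambda>0$. They are proved in Appendix C.1.

**Lemma 3.3.** *For $i\ge2$, we have $U_i(x_1)\le x_i\le x_1$, and $\ell_i>0$ only if $x_i=U_i(x_1)$. The totals $M_i(t)=\int_0^tm_i$ satisfy $M_i\ge x_i-U_i(x_1)$ and $\sum_{i\ge2}M_i\le x_1$.*

**Lemma 3.4.** *The function $\Gamma=\bar b\,z-x_1$ is nondecreasing. In particular, $\Gamma\ge0$ and $T(x)<\infty$.*

**Lemma 3.5.** *For $i\ge2$ and $t\ge0$, we have $\int_t^\infty p_i\le a_i(\lambda-z(t))_+$.*

**Upper bound.** Let $\lambda\le1$, $T=T(x)$ and $b=x_1(T)$. The difficulty is that the costs $Z_i$ need not be equal at time $T$, so some arms may be oversampled. As in [11, 7], we study the last time at which each arm could be selected.

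For $i\ge2$, let $t_i$ be the last time in $[0,T]$ at which $Z_i=z$. Since $m_i=0$ on $(t_i,T]$, Lemma 3.5 gives
$$x_i(T)\le x_i(t_i)+a_i\big(1-z(t_i)\big).\tag{3}$$
The condition $Z_i(T)\ge1$ forces $x_i(T)>a_i$, so $t_i>0$. At time $t_i$,
$$\frac1{x_i}+\frac1{x_1}=\frac1{za_i}=\frac1{z\bar x_i}+\frac1{z\bar b},\qquad\text{hence}\qquad x_i=z\bar x_i+r_i\,\frac{x_i}{x_1}\,\Gamma .$$
Insert this in (3), and use $a_i<\bar x_i$, $x_i\le x_1$ and Lemma 3.4. We obtain
$$x_i(T)\le\bar x_i+r_i\Gamma(T)=\bar x_i+r_i(\bar b-b).\tag{4}$$
Summing over $i\ge2$ gives $T\le b+\bar b+(\bar b-b)=T^\star_{1/2}$.

**Strictness.** Suppose that $T=2\bar b$. Then (4) is an equality for every $i$. This forces $t_i=T$ for every $i$, and leaves two cases.

*Case 1: $\Gamma(T)=0$.* Then $b=T/2$, so $G(T)=0$. But $U_i(s)/s\to1$ as $s\to0$, and $K\ge3$, so Lemma 3.3 makes $G$ positive at small times. This contradicts the monotonicity of $G$.

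*Case 2: $x_i(T)=b$ for every $i$.* Since $Z_i(T)=1$, we have $a_i=b/2$, and so $U_i(b)<b/2$. Lemma 3.3 gives $b\ge\sum_{i\ge2}(b-U_i(b))>(K-1)b/2$, a contradiction.

Thus $T(x)<T^\star_{1/2}$ on every path, and Proposition 3.2 yields the first claim.

**Sharpness.** Let $\lambda>1$, $a_2=1$ and $a_3=\dots=a_K=\eta$, with $\eta\to0$. The equation for $\bar b$ gives $T^\star_{1/2}=4+(K-2)\eta+o(\eta)$. At time $T$, we have $x_1+x_2\ge4h(x_1,x_2)\ge4$ and $x_1>1$. By Lemma 3.3,
$$T\ge4+(K-2)U_3(1)=4+\lambda(K-2)\eta+o(\eta).$$
This exceeds $T^\star_{1/2}$ for small $\eta$. ∎

## 4 Conclusion

An optimistic leader can recover the factor $2$ that the proportion $1/2$ loses on instances with many competitors. A bonus equal to the stopping threshold is the largest one that never hurts, and it is also the only one with worst-case ratio $1$ in that limit.

The random choice of challenger matters here. If every suboptimal leader were paired with the empirical best arm, the best arm would again receive half of the samples.

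Two questions remain open. We have not determined the exact worst-case ratios over all instances, and we do not claim that $5/4$ is tight. We also do not know how large the gain is at a fixed $\delta$.

## References

[1] A. Bandyopadhyay, S. Juneja and S. Agrawal. Optimal top-two method for best arm identification and fluid analysis. *NeurIPS*, 2024.

[2] A. Barrier, A. Garivier and T. Kocák. A non-asymptotic approach to best-arm identification for Gaussian bandits. *AISTATS*, 2022.

[3] J. G. Dai. On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models. *Ann. Appl. Probab.*, 1995.

[4] R. Degenne, T. Nedelec, C. Calauzènes and V. Perchet. Bridging the gap between regret minimization and best arm identification, with application to A/B tests. *AISTATS*, 2019.

[5] A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.

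[6] Q. Han, K. Khamaru and C.-H. Zhang. UCB algorithms for multi-armed bandits: precise regret and adaptive inference. Preprint, 2024.

[7] M. Jourdan and R. Degenne. Non-asymptotic analysis of a UCB-based Top Two algorithm. *NeurIPS*, 2023. arXiv:2210.05431.

[8] M. Jourdan, R. Degenne, D. Baudry, R. de Heide and E. Kaufmann. Top Two algorithms revisited. *NeurIPS*, 2022.

[9] A. Kalvit and A. Zeevi. A closer look at the worst-case behavior of multi-armed bandit algorithms. *NeurIPS*, 2021.

[10] S. Kalyanakrishnan, A. Tewari, P. Auer and P. Stone. PAC subset selection in stochastic multi-armed bandits. *ICML*, 2012.

[11] A. Locatelli, M. Gutzeit and A. Carpentier. An optimal algorithm for the thresholding bandit problem. *ICML*, 2016.

[12] N. Nguyen and T. Q. Dam. Sharp non-asymptotic analysis of the penalized challenger in β-EB-TCI for Bernoulli bandits. arXiv:2610.01951, 2026.

[13] C. Qin, D. Klabjan and D. Russo. Improving the expected improvement algorithm. *NeurIPS*, 2017.

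[14] D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*, 3rd ed. Springer, 1999.

[15] D. Russo. Simple Bayesian algorithms for best arm identification. *COLT*, 2016.

[16] X. Shang, R. de Heide, E. Kaufmann, P. Ménard and M. Valko. Fixed-confidence guarantees for Bayesian best-arm identification. *AISTATS*, 2020.

[17] J. Yang, V. Y. F. Tan and T. Jin. Best arm identification with minimal regret. Preprint, 2024.

[18] W. You, C. Qin, Z. Wang and S. Yang. Information-directed selection for top-two algorithms. *COLT*, 2023.

## A Outline

Appendix B collects facts on characteristic times. Appendix C proves Lemmas 3.3–3.5 and the remaining results of Section 2. Appendix D proves Proposition 3.2 and contains all the probabilistic arguments.

## B Characteristic times

We use a one-dimensional form of the optimization problem, similar to those in [2, 7]. The condition $Z_i\ge1$ is equivalent to $x_1>a_i$ and $x_i\ge a_i+a_i^2/(x_1-a_i)$. This gives $T^\star_{1/2}=2\bar b$, $T^\star_\beta\ge\|a\|_1/(1-\beta)$, and
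$$T^\star=\|a\|_1+\min_{s>a_2}\Big\{s+\sum_{i\ge2}\frac{a_i^2}{s-a_i}\Big\}.$$
For equal gaps, $T^\star=a_2(1+\sqrt{K-1})^2$. In general, taking $s=2\|a\|_2$ gives the upper bound in (1).

Let $\bar a=\sum_ia_i^3/\|a\|_2^2$. By Jensen's inequality with weights $a_i^2/\|a\|_2^2$, the sum above is at least $\|a\|_2^2/(s-\bar a)$. Hence
$$T^\star\ge\|a\|_1+2\|a\|_2+\bar a.\tag{5}$$

For $K=2$, we have $T^\star_\beta/T^\star=1/(4\beta(1-\beta))$, which is at least $4/3$ if $\beta\le1/4$. For equal gaps and $K\to\infty$, the ratio is at least $1/(1-\beta)-o(1)$, and $1/(1-\beta)\ge4/3$ if $\beta\ge1/4$. So $\sup T^\star_\beta/T^\star\ge4/3$ for every $\beta$.

## C Analysis of fluid paths

Statements about rates hold almost everywhere. At a fixed time we use the labelling of (F3). We use two elementary facts repeatedly.

- Two locally Lipschitz functions have the same derivative almost everywhere on the set where they agree.
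- Let $\varphi$ be continuous on $[0,\infty)$ and locally Lipschitz on $(0,\infty)$, with $\varphi(0)=0$. If $\dot\varphi\le0$ on $\{\varphi>0\}$, then $\varphi\le0$.

### C.1 Key properties

Suppose that $p_i>0$, and let $j(i)$ be the smallest $j\ge\max\{i,2\}$ with $\ell_j>0$. If $j(i)>i$, then (F3) reads $p_i=\sum_{k\ge j(i)}\ell_k/(k-1)$. Comparing with (F3) for the other arms gives
$$p_i\le p_{j(i)},\qquad\text{and if }j(i)>i\text{, then }p_i\le p_k\text{ for all }k\le j(i).\tag{6}$$

**UCB leader: proof of Lemma 3.3.** Let $u=\max_kJ_k$ and $V_i=2\lambda/(u-\mu_i)^2$ for $1\le i\le K$. Then $V_i\le x_i$, with equality exactly when $J_i=u$. The function $u$ is nonincreasing, and $\dot V_i=4\lambda|\dot u|/(u-\mu_i)^3$ is nonincreasing in $i$.

If $p_i>0$ and $j=j(i)$, then $x_j=V_j$ by (F2). Therefore
$$p_i\le p_j\le\dot x_j=\dot V_j\le\dot V_i.\tag{7}$$
The conclusion $p_i\le\dot V_i$ also holds when $p_i=0$.

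On $\{x_1>V_1\}$ we have $\ell_1=0$, so $\dot x_1=p_1\le\dot V_1$. It follows that $x_1=V_1$ at all times, and hence $V_i=U_i(x_1)$ for $i\ge2$. This proves $x_i\ge U_i(x_1)$, with equality when $\ell_i>0$.

Integrating (7) gives $M_i\ge x_i-U_i(x_1)$. Also, $\sum_iM_i=\int_0^t\ell_1\le x_1$.

Finally, on $\{x_i>x_1\}$ we have $\ell_i=0$, so $p_i\le p_1$ and $\dot x_i\le\ell_1+p_1=\dot x_1$. Hence $x_i\le x_1$. ∎

The number $q_k=\sqrt{U_k(x_1)/x_1}\in(0,1)$ increases with $a_k$, and
$$\frac{U_k(x_1)}{a_k}=\lambda(1-q_k)^2,\qquad\frac{h(x_1,U_k(x_1))}{a_k}=\lambda\frac{(1-q_k)^2}{1+q_k^2}.\tag{8}$$
Both expressions decrease in $q_k$. With Lemma 3.3, this gives, for $j,k\ge2$,
$$\ell_j>0\text{ and }a_k\le a_j\quad\Longrightarrow\quad x_k/a_k\ge x_j/a_j\ \text{ and }\ Z_k\ge Z_j.\tag{9}$$

**TC challenger: proof of Lemma 3.4.** Let $A=\{k\ge2:Z_k=z\}$. By (F1) and (F2), $\sum_{k\in A}m_k=\ell_1$. If $p_1>0$, then (9) shows that $A$ contains some $k\le j(1)$, and this arm has $p_k\ge p_1$ by (6). In all cases,
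$$\sum_{k\in A}\dot x_k\ge\ell_1+p_1=\dot x_1.$$
Since the $r_k$ sum to one, some $k\in A$ satisfies $\dot x_k\ge r_k\dot x_1$.

The function $h$ is concave and positively homogeneous, hence superadditive. Therefore
$$\dot z=\dot Z_k\ge\frac{h(\dot x_1,\dot x_k)}{a_k}\ge\frac{h(1,r_k)}{a_k}\,\dot x_1=\frac{\dot x_1}{\bar b}.$$
The remaining claims follow from $\Gamma(0)=0$ and $x_1(t)\ge t/(2K)$. ∎

**Suboptimal leaders: proof of Lemma 3.5.** Let $y=\min\{x_k/a_k:k\ge2,\ a_k\le a_i\}$. This function is nondecreasing, and $y\ge z$ because $h(x_1,x_k)\le x_k$.

Suppose that $p_i>0$, and let $j=j(i)$. Then $y\le x_j/a_j<\lambda$. By (9), the minimum defining $y$ is attained at some $k\le j$, and we may take $k=i$ if $j=i$. In both cases (6) gives $p_k\ge p_i$. Hence
$$\dot y=\dot x_k/a_k\ge p_i/a_i .$$
Thus $p_i\le a_i\frac{d}{dt}\min\{y,\lambda\}$ almost everywhere. Integrating proves the lemma. ∎

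### C.2 Proofs of Theorem 2.2 and Corollary 2.3

Let $\lambda\le1$, and keep $T$, $b$ and $t_i$ from Section 3.2. Put $F_i=x_i(T)-a_i>0$, $\Phi=\sum_iF_i$ and $S=\|a\|_1+\Phi$. Then $T=b+S$.

**Lower bounds.** Lemma 3.3 gives
$$b\ge\sum_{i\ge2}\big(x_i(T)-U_i(b)\big)\ge(1-\lambda)\|a\|_1,$$
so $T\ge(2-\lambda)\|a\|_1$.

For $\lambda=1$, let $v_i=\sqrt{a_i/b}<1$. Since $Z_i(T)\ge1$,
$$x_i(T)-U_i(b)\ge\frac{a_i}{1-v_i^2}-\frac{a_i}{(1+v_i)^2}=\frac{2a_iv_i}{(1-v_i^2)(1+v_i)}\ge a_iv_i .$$
Summing gives $b^{3/2}\ge\sum_ia_i^{3/2}$. Hence $T\ge\|a\|_1+\|a\|_{3/2}$.

**Upper bound.** We first bound $\Phi$. By (3), with $x_1$ and $x_i$ evaluated at $t_i$,
$$F_i\le x_i-h(x_1,x_i)=h(x_1,x_i)^2\,\frac{x_1+x_i}{x_1^2}\le\frac{2a_i^2}{x_1}.$$
Lemma 3.3 gives $M_k(t_k)=M_k(T)\ge F_k$, and therefore $x_1(t_i)\ge\sum_{k:t_k\le t_i}F_k$. It follows that
$$\frac{\Phi^2}2\le\sum_iF_i\sum_{k:t_k\le t_i}F_k\le2\|a\|_2^2,\tag{10}$$
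so $\Phi\le2\|a\|_2$.

Next, for every $s>0$,
$$S-b\ge\sum_{i\ge2}U_i(s)-s.$$
For $s\le b$, this follows from Lemma 3.3 and the monotonicity of $G$. For $s>b$, it follows from $S\ge\sum_iU_i(s)$.

Now use $U_i(s)\ge\lambda a_i-2(\lambda a_i)^{3/2}/\sqrt s$, and take $s=\lambda\|a\|_{3/2}$. We get $S-b\ge\lambda\|a\|_1-3\lambda\|a\|_{3/2}$. Hence
$$T=2S-(S-b)\le(2-\lambda)\|a\|_1+3\lambda\|a\|_{3/2}+4\|a\|_2 .$$
Since $\|a\|_2\le\|a\|_{3/2}$, Theorem 2.2 follows. ∎

**Proof of Corollary 2.3.** We have $\|a\|_{3/2}\le K_{\rm eff}^{-1/3}\|a\|_1$. For $\lambda\le1$, both claims then follow from Theorem 2.2 and (1).

For $\lambda>1$, the map $\tilde x(t)=x(\lambda t)/\lambda$ is a fluid path at level $1$, and $z(\tilde x(t))=z(x(\lambda t))/\lambda$. So $T(x)\le\lambda T(\tilde x)$, which gives the upper bound.

To attain it, take $a_2=1$ and $k^2$ further arms with $a_i=1/k$. As $k\to\infty$, (1) gives $T^\star\sim k$, while Lemma 3.3 gives $T\ge k^2U_3(1)\sim\lambda k$. ∎

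### C.3 Proof of Theorem 2.4

We first show that the suboptimal counts coincide. Let $w=\min_{k\ge2}x_k$. If $i\ge2$ and $x_i>w$, then $\ell_i=m_i=0$. If also $p_i>0$, then arm $j(i)$ has maximal index, so its count is $w$. By (6), $\dot x_i=p_i\le\dot x_{j(i)}=\dot w$. Thus $\dot x_i\le\dot w$ on $\{x_i>w\}$, and $x_i=w$ at all times.

Let $\psi(s)=d\,U_2(s)-s$. The surplus $G=d\,w-x_1$ is nondecreasing and at least $\psi(x_1)$. While $G>\psi(x_1)$, only arm $1$ leads, so $G$ is constant. Therefore
$$G(t)=\max_{s\le x_1(t)}\psi(s).$$

We have $\psi'(s)=d\,q^3-1$, where $q=\sqrt{U_2(s)/s}$ decreases from $1$ to $0$. So $\psi$ increases until $q=d^{-1/3}$ and then decreases. By (8), its maximum is $a_2D$. The path has two phases.

*First phase.* While $q\ge d^{-1/3}$, we have $w=q^2x_1$ and $z=\lambda/f(q)$. If $\lambda\ge f(d^{-1/3})$, the path stops in this phase, when $f(q)=\lambda$. At that time $w=a_2(1+q^2)$ and $T=w(d+q^{-2})$.

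*Second phase.* Otherwise, the path stops with $d\,w-b=a_2D$ and $(w-a_2)(b-a_2)=a_2^2$. Then $b/a_2$ is the positive root of $X^2-(K-D)X-D=0$, and $T=2b+a_2D$ gives the stated formula.

Finally, $q=d^{-1/4}$ gives $T=a_2(1+\sqrt d)^2=T^\star$. ∎

### C.4 Proof of Theorem 2.5

Consider a fluid path of one-sided TTUCB, and let $u=\max_{i\ge2}J_i$.

*First phase.* While $u>\mu_1$, we have $\ell_1=0$ and $m_i=0$ for all $i$. The proof of (7) applies to $V_i=2/(u-\mu_i)^2$ for $i\ge2$, and gives $\dot x_i\le\dot V_i$. Hence $x_i=V_i$. By (F3), $p_1=p_2$, so $x_1=V_2$. This phase ends at time $H=a_2+\|a\|_1$, in the state $(a_2,a_2,a_3,\dots,a_K)$, where $z<1$.

*Second phase.* After time $H$, a rate $\ell_j>0$ with $j\ge2$ requires both $x_j=a_j$ and $\dot x_j>0$. This occurs only on a null set. So all $p_i$ vanish, and
$$x_1=a_2+\sum_{k\ge2}(x_k-a_k).\tag{11}$$
In particular, $x_i\le x_1$. While $z<1$, arm $i$ grows only when $Z_i<1$, which implies $x_i<2a_i$. Hence $T=T(x)$ is finite.

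Define $t_i$, $F_i$ and $\Phi$ as before, so that $T=H+2\Phi$. Since $F_i>0$, we have $t_i>H$ and $x_i(t_i)=a_i+F_i$. At time $t_i$, the inequality $Z_i\le1$ reads $(x_i-a_i)(x_1-a_i)\le a_i^2$. By (11),
$$F_i\sum_{k:t_k\le t_i}F_k\le a_i^2 .$$
Summing as in (10) gives $\Phi\le\sqrt2\|a\|_2$. This proves the first inequality of the theorem.

By (1), the bound $\bar T=\|a\|_1+a_2+2\sqrt2\|a\|_2$ exceeds $T^\star$ by at most $2\|a\|_2\le2K_{\rm eff}^{-1/2}T^\star$.

For the factor $5/4$, rescale so that $\|a\|_2=1$. Use (5), together with $a_i+5a_i^3\ge4a_i^2$ for $i\ge3$:
$$\begin{aligned}5T^\star-4\bar T&\ge\sum_{i\ge2}(a_i+5a_i^3)+10-4a_2-8\sqrt2\\&\ge5a_2^3-4a_2^2-3a_2+14-8\sqrt2\\&=5(a_2-0.8)^2(a_2+0.8)+0.2\,a_2+(11.44-8\sqrt2)>0 .\end{aligned}$$

If all gaps are equal, only the least sampled suboptimal arms grow in the second phase, so their counts remain equal. At time $T$, (11) gives $(K-1)F_i^2=a_2^2$. Hence $T=a_2(K+2\sqrt{K-1})=T^\star$. ∎

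## D Proof of Proposition 3.2

We let the sampling rule continue after $\tau_\delta$. Let $S_{i,k}$ be the centered sum of the first $k$ rewards of arm $i$, and let $W_n=\max_i\max_{k\le n}|S_{i,k}|/\sqrt k$. The Gaussian maximal inequality on geometric blocks of ratio $\rho>1$ gives
$$\mathbb P(W_n\ge w)\le2K(1+\log_\rho n)\,e^{-w^2/(2\rho)}.\tag{12}$$

**Uniform integrability.** Let $\mathcal E_n=\{W_n^2\le g(\lceil n/2\rceil)\}$. Taking $\rho<\theta$ in (12) shows that $\sum_n\mathbb P(\mathcal E_n^c)<\infty$, and this sum does not depend on $\delta$. Put
$$\bar g=g(n)+2\max\{\gamma,1\}L,\qquad Q=\frac{8(\bar g+c(n,\delta))}{\varepsilon^2\Delta_2^2}.$$
Assume $n>2K$, work on $\mathcal E_n\cap\{\tau_\delta>n\}$, and consider a round $k\in[n/2,n]$.

- Suppose that the leader is $j\ne1$. The index of arm $1$ is at least $\varepsilon\mu_1$, so $\varepsilon\Delta_j\le2\sqrt{\bar g/N_{k,j}}$. Hence $N_{k,j}\le Q$.
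- Suppose that the leader is arm $1$, with challenger $j$. The challenger's cost is either zero or the stopping statistic, so it is at most $\sqrt{2c(n,\delta)}$. Therefore $\varepsilon\Delta_j\sqrt{h(N_{k,1},N_{k,j})}\le\sqrt{2c(n,\delta)}+\sqrt{2\bar g}$. Hence $\min\{N_{k,1},N_{k,j}\}\le Q$.

By tracking, at most $K(2Q+5)$ rounds have a leader with at most $Q$ pulls. The other rounds of $[n/2,n]$ are exactly those led by arm $1$ after its count exceeds $Q$. They contain at most $K(Q+1)$ challenger pulls, so there are at most $2K(Q+1)+3$ of them. Thus $n=O(Q+1)$.

For $n=t\Lambda$ with $t\ge1$, we have $Q=O(\Lambda(1+\log t))$, because $\log\Lambda=O(L)$. So there is a constant $t_0$ such that, for small $\delta$, $\mathcal E_n\subset\{\tau_\delta\le n\}$ for all $n\ge t_0\Lambda$. Consequently $\mathbb E(\tau_\delta-t_0\Lambda)_+=O(1)$, and $\tau_\delta/\Lambda$ is uniformly integrable along any sequence $\delta\to0$.

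**Compactness.** Let $N^j_{n,i}$ count the pulls of arm $i$ in rounds before $n$ that are led by $j$. At time $t=n/\Lambda$, with linear interpolation in between, consider the processes
$$N^j_{n,i}/\Lambda,\qquad x_i^\delta=N_{n,i}/\Lambda,\qquad Y_i^\delta=S_{i,N_{n,i}}/\sqrt\Lambda .$$
The first two families are $1$-Lipschitz. The third consists of interpolated martingales with $\mathbb E|Y_i^\delta(t)-Y_i^\delta(s)|^4=O(|t-s|^2)$. So the processes are jointly tight.

The same moment bound lets martingale identities pass to the limit. In any limit, the $Y_i$ are therefore continuous martingales with $\langle Y_i,Y_j\rangle=\mathbf 1(i=j)\,x_i$.

Two error terms vanish in probability. First, $W_{\Lambda^2}/\sqrt L\to0$ by (12), since $\log\log\Lambda=o(L)$. Second, for each pair of arms, the number of randomly drawn challenger pulls differs from its compensator by a martingale with bounded increments. This martingale is $o(\Lambda)$, locally uniformly in $t$.

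Take a sequence $\delta\to0$ that realizes the given limit point. By passing to a subsequence and using Skorokhod's representation, we may assume that all these convergences hold almost surely. Define $\ell_j$, $m_i$ and $p_i$ as the derivatives of the limits of $N^j_{n,j}/\Lambda$, $N^1_{n,i}/\Lambda$ and $\sum_{j\ge2}N^j_{n,i}/\Lambda$. Tracking gives (F1).

**Positivity.** At time $t=n/\Lambda$,
$$\frac{\mu_{n,i}}\varepsilon=\mu_i+\frac{Y_i^\delta}{\sqrt L\,x_i^\delta}=\mu_i+\frac{o(1)}{\sqrt{x_i^\delta}}.\tag{13}$$
After division by $\varepsilon$, the index of an arm that receives the full bonus is thus
$$\mu_i+\frac{\sqrt{2\lambda}+o(1)}{\sqrt{x_i^\delta}},$$
locally uniformly in $t>0$. A reduced bonus gives a smaller index.

Suppose that $x_i(t)=0$ for some $t>0$, and consider the rounds in $[\Lambda t/2,\Lambda t]$. Whenever arm $i$ receives the full bonus, its rescaled index diverges, so the leader has $o(\Lambda)$ pulls. By tracking, there are only $o(\Lambda)$ such rounds. For TTUCB this is already a contradiction.

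For one-sided TTUCB, arm $i$ must be the empirical best in all but $o(\Lambda)$ of these rounds. By tracking, it leads only $o(\Lambda)$ of them. So in $\Lambda t/4-o(\Lambda)$ rounds a challenger is pulled that equals $i$ with conditional probability at least $1/K$. This again contradicts $x_i(t)=0$.

It follows that $\hat\imath_n=1$ on any compact subset of $(0,\infty)$, for small $\delta$. On such sets, the rescaled indices converge uniformly to $J_i$. The squared costs of the challengers of arm $1$, divided by $2L$, converge uniformly to $Z_i$. Strict inequalities between the limits persist near $t$ for small $\delta$, which proves (F2).

**Ranks.** By (13), arms with different means are correctly ordered for small $\delta$. The order of two tied arms $i$ and $j$ is given by the sign of $R=Y_i/x_i-Y_j/x_j$, wherever $R\ne0$. On $(0,\infty)$, $R$ is a continuous semimartingale with
$$d\langle R\rangle=\big(\dot x_i/x_i^2+\dot x_j/x_j^2\big)\,dt .$$
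The occupation times formula [14, Chapter VI] implies that $\int\mathbf 1(R=0)\,d\langle R\rangle=0$. Hence, for almost every $t$, either $R(t)\ne0$ or $\dot x_i(t)=\dot x_j(t)=0$.

At such a time, label tied arms in decreasing order of $Y_i/x_i$. Let $j\ge2$. If $\ell_j>0$, then $\dot x_j>0$. Near $t$ and for small $\delta$, the arms with a larger empirical mean than $j$ are then exactly $1,\dots,j-1$. Each of them is pulled as the challenger of $j$ at rate $\ell_j/(j-1)$. If $\ell_j=0$, tracking shows that the challengers of $j$ are pulled at rate zero. This proves (F3), so $x$ is a fluid path.

**Stopping.** We have $c(n,\delta)/L\to1$ uniformly over $2\le n\le\Lambda^2$. The stopping statistic, divided by $\sqrt{2L}$, converges to $\sqrt{z(t)}$ locally uniformly on $(0,\infty)$. On $[0,t]$ it is at most $\Delta_K\sqrt t+o(1)$, which rules out stopping near time zero.

Since $z$ is strictly increasing, $\tau_\delta/\Lambda\to T(x)$ almost surely. Uniform integrability then gives $\mathbb E[\tau_\delta]/\Lambda\to\mathbb E[T(x)]$. ∎
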